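\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Opt}{\mathsf{OptCost}}
\newcommand{\Mix}{\mathsf{Mix}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Env}{\mathsf{E}}
\newcommand{\Con}{\mathsf{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator*{\opt}{opt}

\title{Undecidability with One Clock in Robust Priced Timed Games\\ with Minimal Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a robust priced timed game a controller tries to reach a target cheaply, while the environment may alter each of its delays by up to $\delta$. The limit-strategy problem asks which costs the controller can guarantee as $\delta$ tends to $0$. Guha, Krishna, Manasa and Trivedi proved it undecidable with $5$ clocks and left the case of one clock open. We settle that case for turn-based games with bounded clocks under their excess semantics, in which both players must propose delays of at least $\delta$. With prices of both signs the problem is undecidable with a single clock, and no algorithm distinguishes limit cost $0$ from $-\infty$. Even with non-negative prices and one clock that is never reset, it is undecidable whether the optimal cost is at most a given bound for all small $\delta$. On the positive side, in one-clock games without negative cycles the limit cost exists and is computable, so the limit-strategy problem is decidable. This fails with two clocks, already for prices in $\{0,1\}$ and piecewise affine cost functions at the targets.
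\end{abstract}

\section{Introduction}

Priced timed games model the synthesis of real-time controllers that must reach a goal at low cost in a hostile environment. Two players choose delays and transitions in a timed automaton, and time spent in a location is charged at the price of that location. When delays are exact, the decidability of these games is governed by the number of clocks. Undecidability was first shown with $5$ clocks~\cite{BBR05}, then with $3$~\cite{BBM06}, and recently with $2$~\cite{GOVW}. One-clock games can be solved, both for non-negative prices~\cite{BLMR06,HIM13} and for arbitrary prices~\cite{MPR25}.

A physical controller cannot realise exact delays. Bouyer, Markey and Sankur~\cite{BMS13} therefore let the environment perturb delays by up to $\delta$, and asked for the cost that can be guaranteed as $\delta\to0$. They proved this \emph{limit-strategy problem} undecidable with $10$ clocks under the excess semantics. Guha, Krishna, Manasa and Trivedi~\cite{GKMT15} lowered the number to $5$. Both proofs apply to automata in which the environment owns no location. The second paper also studies turn-based games in which, to ensure that time diverges, a delay of at least $\delta$ is required at every location. It solves one-clock games without negative cycles for a fixed $\delta$, and leaves their limit-strategy problem open. More recently, Monmege, Parreaux and Reynier~\cite{MPR24} solved acyclic and divergent games under a conservative semantics that imposes no minimal delay on the environment. Continuing that line of work, Bertrand, Gautrin and Parreaux~\cite{BGP26} obtained decidability of the robust value for one-clock games.

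In this paper we determine the status of the limit-strategy problem for the turn-based games of~\cite{GKMT15}, with bounded clocks and with the minimal delay imposed on both players. Our first result is that, with prices of both signs, the problem is \emph{undecidable with one clock}. Thus the robust semantics destroys the decidability that holds under the exact semantics~\cite{MPR25}. The same construction shows that for non-negative prices and one clock that is never reset, one cannot decide whether the optimal cost is at most a given bound for all small $\delta$. Our second result answers the question of~\cite{GKMT15}: for one-clock games without negative cycles the limit cost exists and can be computed. Finally, we show that this does not extend to two clocks, when targets carry piecewise affine cost functions as in~\cite{GKMT15}.

The reductions of~\cite{BBM06,BMS13,GKMT15} store counters in clocks and use further clocks to check the updates. We store the whole computation in the optimal cost functions, as a ripple of period $\Theta(\delta)$. Fearnley, Ibsen-Jensen and Savani~\cite{FIS20} already combined oscillating cost functions by minima and maxima to prove PSPACE-hardness of exact one-clock games. Simulating arithmetic by dynamic programming~\cite{BKNPS19}, and machines by piecewise affine maps~\cite{KCG94}, are also known ideas. What we add is that minimal delays let the players shift a cost function, while optimal waiting lets them average two of its values. Together these give a feedback loop that runs for arbitrarily many steps as $\delta\to0$. Our algorithm borrows the unfolding of resets and the right-to-left sweep from~\cite{BLMR06,HIM13}. Its slopes, however, are values of mean-payoff games, and its termination needs a new argument. The two-clock reduction adapts the encoding of~\cite{GOVW}.

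\section{Preliminaries}

We write $s^+$ for $\max(s,0)$. A \emph{valuation} assigns a non-negative real to each of finitely many clocks. A \emph{guard} is a conjunction of constraints $x\bowtie k$, where $x$ is a clock, $k$ is an integer and ${\bowtie}\in\{<,\le,=,\ge,>\}$. A \emph{cost function} on valuations is either continuous and piecewise affine with rational data, or identically $+\infty$.

\begin{definition}[Priced Timed Games]
A game consists of finite sets $L_1$ and $L_2$ of \emph{controller} and \emph{environment} locations, a finite set of \emph{targets}, an initial location $\ell_0\in L=L_1\cup L_2$, and finitely many clocks and transitions. A transition leads from a location in $L$ to a location or a target, and carries a guard and a set of clocks to be reset. Each $\ell\in L$ has an integer \emph{price} $\eta_\ell$, and each target has a cost function. The game is \emph{bounded} if for some integer $M$ every guard implies that all clocks are at most $M$.
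\end{definition}

A \emph{state} is a pair $(\ell,\nu)$ of a location or target and a valuation. In the initial state all clocks are $0$. Boundedness is a standing assumption in~\cite{GKMT15}, and all our theorems concern bounded games.

\section{Robust Semantics}

A game with the following semantics is called a robust priced timed game (RPTG).

\begin{definition}[Excess Perturbation Semantics]
Let $\delta>0$. In a state $(\ell,\nu)$ with $\ell\in L$, the owner of $\ell$ proposes a delay $t\ge\delta$ and a transition whose guard holds at $\nu+t$. If $\ell\in L_2$, the actual delay is $t'=t$. If $\ell\in L_1$, the environment chooses $t'\in[t-\delta,t+\delta]$. The clocks advance by $t'$, the cost $\eta_\ell t'$ is paid, and the transition is taken with its resets. A state without a legal proposal is \emph{deadlocked}.
\end{definition}

The rule $t\ge\delta$ at \emph{all} locations is the one stated at the start of Section~3 of~\cite{GKMT15}. That paper does not repeat it in its formal transition system. We make it part of the definition, because our one-clock reduction depends on it.

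A play that reaches a target stops there. Its cost is the accumulated cost plus the value of the target's cost function. Infinite and deadlocked plays cost $+\infty$. The cost of a controller strategy is the supremum of the costs of its plays. The infimum over all strategies from $(\ell,\nu)$ is $\Opt^\delta(\ell,\nu)$, and we omit the argument for the initial state. These values satisfy the usual one-step optimality (Bellman) equations.

Since the legal moves depend on $\delta$, a \emph{limit-strategy} is a family $(\sigma_\delta)_{\delta>0}$ of controller strategies. Its \emph{limit-cost} is the limit of the cost of $\sigma_\delta$ as $\delta\to0$. The \emph{limit-strategy problem} asks, for a rational $K$, whether some limit-strategy has limit-cost at most $K$. If $\Opt^\delta$ converges, then choosing nearly optimal $\sigma_\delta$ shows that the answer is yes exactly when $\lim\Opt^\delta\le K$. Our results remain true if the limit in the definition is replaced by $\limsup$ or $\liminf$.

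An RPTG \emph{has no negative cycles} if, for every $\delta$, each segment of a play that starts and ends in the same location has non-negative cost. This is the class studied in~\cite{GKMT15}, and it contains all games with non-negative prices. Membership is a promise that our algorithm does not check.

\begin{theorem}[Known results~\cite{BMS13,GKMT15}]
The limit-strategy problem is undecidable with $5$ clocks, even if $L_2=\emptyset$. For a fixed $\delta$, optimal costs are computable in bounded one-clock RPTGs without negative cycles.
\end{theorem}

We prove the following four theorems.

\begin{theorem}\label{thm:one}
From a two-counter machine one can construct a bounded one-clock RPTG with prices in $[-81,40]$, zero cost functions and a single resetting transition, such that for all sufficiently small $\delta$
\[
\Opt^\delta=\begin{cases}-\infty&\text{if the machine halts,}\\ 0&\text{otherwise.}\end{cases}
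\]
In particular, the limit-strategy problem is undecidable for one-clock RPTGs.
\end{theorem}

\begin{theorem}\label{thm:noreset}
For bounded one-clock RPTGs without resets, with prices in $[0,121]$ and zero cost functions, both of the following questions about a given integer $K$ are undecidable.
\begin{enumerate}
\item Is $\Opt^\delta\le K$ for all sufficiently small $\delta$?
\item Is $\Opt^\delta<K$ for some $\delta\in(0,\frac12]$?
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dec}
Given a bounded one-clock RPTG without negative cycles, one can compute $V\in\Q\cup\{+\infty\}$ such that $\Opt^\delta=V+O(\delta)$. In particular, the limit-strategy problem is decidable for these games.
\end{theorem}

\begin{theorem}\label{thm:two}
The limit-strategy problem is undecidable for bounded two-clock RPTGs with prices in $\{0,1\}$ and non-negative piecewise affine cost functions.
\end{theorem}

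Estimates involving $O(\delta)$ hold for all sufficiently small $\delta$, uniformly on the stated range. If one side of such an estimate is $+\infty$, so is the other. Three of the proofs below are given in the appendix.

\section{Undecidability with 1 clock}\label{sec:undec}

A two-counter machine has counters $c_1,c_2$, initially $0$, and instructions numbered $1,\dots,m$. It starts at instruction $1$, and instruction $m$ halts. Every other instruction either increments a counter and jumps, or \emph{tests} a counter. A test jumps to one instruction if the counter is zero, and otherwise decrements it and jumps to another. Halting is undecidable~\cite{Min67}.

We first build games without resets, with one target of cost $0$, whose only guards are \emph{true} and $x\ge1$. We bound the clock at the end. Measure time and cost in units of $\delta$, and put
\[
s=(1-x)/\delta,\qquad v_\ell(s)=\Opt^\delta(\ell,x)/\delta .
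\]
Then $s$ decreases as time passes, and the guard $x\ge1$ becomes $s\le0$. The rescaled game does not depend on $\delta$, and we regard it as played on all $s\in\R$. We call $v_\ell$ the \emph{value} of $\ell$.

\subsection{Basic modules}

Write $[\rho]$ for an environment location of price $\rho$, and $(\rho)$ for a controller location of price $\rho$. If the transitions of such a location are unguarded and lead to locations with values $g_i$, then its value is
\[
[\rho]:\ \max_i\,\sup_{t\ge1}\bigl(\rho t+g_i(s-t)\bigr),\qquad
(\rho):\ \min_i\,\inf_{t\ge1}\,\sup_{|t'-t|\le1}\bigl(\rho t'+g_i(s-t')\bigr).
\]
Let $\F$ be the set of $40$-Lipschitz functions $\R\to\R$ that are constant on some left half-line. Suppose each $g_i$ is in $\F$ or is identically $\pm\infty$. For extreme prices the expression in brackets is monotone in the delay, and the values become
\begin{equation}\label{eq:shift}
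[\rho],\ \rho\le-40:\quad \rho+\max_i g_i(s-1),\qquad\qquad
(\rho),\ \rho\ge40:\quad 2\rho+\min_i g_i(s-2).
\end{equation}
For moderate prices we use the operators
\begin{align*}
\Env_\rho g(s)&=\rho s+\sup_{y\le s}\,\bigl(g(y)-\rho y\bigr) &&(\rho\in\{-2,-1,0\}),\\
\Con_\rho g(s)&=\rho s+\inf_{z\le s}\ \max_{z-2\le y\le z}\bigl(g(y)-\rho y\bigr) &&(\rho\in\{0,1\}).
\end{align*}
With a single successor of value $g\in\F$, the location $[\rho]$ has value $\rho+\Env_\rho g(s-1)$ and the location $(\rho)$ has value $\Con_\rho g(s)$. Both operators preserve $\F$, since they take suprema and infima of translates of $g$ plus constants.

A \emph{term} is built from variables $f_1,\dots,f_k$ and the \emph{ramps} $s\mapsto cs^+$, for integers $|c|\le40$. The operations are $\min$, $\max$, $\Env_\rho$, $\Con_\rho$, addition of an integer, and translation of the argument by an integer. A term $\Phi$ maps $\F^k$ to $\F$.

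A \emph{module} is an acyclic game with an \emph{entry}, which is an environment location, and $k$ \emph{exits}. It \emph{realises $\Phi$ with lag $D$} if, whenever the exits have values $f\in\F^k$, the entry has value $\Phi(f)(s-D)$.

\begin{lemma}\label{lem:realise}
For every term $\Phi$ one can compute $D_0$ and, for each integer $D\ge D_0$, a module realising $\Phi$ with lag $D$. Its environment prices lie in $[-81,0]$ and its controller prices in $[0,40]$.
\end{lemma}

\begin{proof}
By~\eqref{eq:shift}, the chains $[-80]\to(40)$ and $[-40]\to[-40]\to(40)$ realise the identity with lags $3$ and $4$. Concatenating them gives every lag $D\ge6$. The chains $[-79]\to(40)$ and $[-81]\to(40)$ add $1$ and $-1$, with lag $3$. So it suffices to realise each term up to an integer translation and an integer constant, and then to put chains in front of it.

We proceed by induction on the term. A variable is an exit. For a ramp, take one location with a transition to the target guarded by $x\ge1$. For $c\ge0$ the location $(c)$ has value $c(s-1)^++2c$, and for $c\le0$ the location $[c]$ has value $c(s-1)^++c$. For $\min$ and $\max$, realise the arguments with a common lag and join them by $(40)$ and $[-40]$, respectively. For $\Env_\rho$ and $\Con_\rho$ use $[\rho]$ and $(\rho)$. All operations commute with translations.
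\end{proof}

\subsection{Feedback module}

Let $\Phi_1,\dots,\Phi_k$ be terms, called \emph{updates}. Let $I_1,\dots,I_k$ be terms without variables, called \emph{initial functions}, with $|I_i|\le20$ on $(-\infty,4]$. Put
\[
U_i=\max\bigl(I_i,\,40(s-4)^+-20\bigr),\quad
B_i=\min\bigl(I_i,\,20-40(s-4)^+\bigr),\quad
\Psi_i=\min\bigl(U_i,\max(B_i,\Phi_i)\bigr).
\]
Then $B_i\le I_i\le U_i$ everywhere, with equality for $s\le4$. For $s\ge5$ we have $B_i\le-20$ and $U_i\ge20$.

Choose an integer $T\ge25$ such that Lemma~\ref{lem:realise} realises all $\Psi_i$ with lag $T$. Identify exit $i$ of every module with the entry of the module for $\Psi_i$. Let $v_i$ be the value of that entry in the resulting cyclic game.

\begin{lemma}\label{lem:feedback}
We have $v\in\F^k$ and $v_i(s+T)=\Psi_i(v)(s)$ for all $s$. In particular, $v_i(s+T)=I_i(s)$ for $s\le4$, and $v_i(s+T)=\Phi_i(v)(s)$ whenever $s\ge5$ and $|\Phi_i(v)(s)|\le20$.
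\end{lemma}

\begin{proof}
By the Bellman equations, $v_i$ is the value of the entry of module $i$ when the exits have values $v$. Between this entry and the submodule for $\Phi_i$ there are only locations covered by~\eqref{eq:shift}. If we replace the value of that submodule by $-\infty$ or by $+\infty$, the entry gets the value $B_i(s-T)$ or $U_i(s-T)$. By monotonicity, $v_i(s+T)=I_i(s)$ for $s\le4$.

Every entry is an environment location, so its value at $s$ depends only on the values of the exits on $(-\infty,s-1]$. Hence if $v$ agrees with some $f\in\F^k$ on $(-\infty,b]$, it agrees with $\Psi(f)(\cdot-T)\in\F^k$ on $(-\infty,b+1]$. Induction from $b=T+4$ gives $v\in\F^k$. The equation then follows from Lemma~\ref{lem:realise}.
\end{proof}

For $n\ge1$, \emph{window $n$} is the interval $[nT-4,nT+4]$. A function $f$ \emph{carries $h$ with slope $a$} in window $n$ if
\[
|h|\le1\qquad\text{and}\qquad f(nT+u)=au+h\quad\text{for }|u|\le4 .
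\]
The initial function $a(s+4)^+-4a+h$ makes a variable carry $h$ with slope $a$ in window $1$.

We reserve five variables whose update is the identity. Three of them, $z_1,z_5,z_{-5}$, start by carrying $0$ with slopes $1,5,-5$. By Lemma~\ref{lem:feedback} they do so in every window. The other two have the initial functions $\pm\Gamma_0$, where
\[
\Gamma_0(s)=\max\bigl(-20,\ \min(40(s+4)^+-20,\ 20-40(s-3)^+)\bigr).
\]
Their values are $\pm\Gamma$, with $\Gamma(s)=\max_{n\ge1}\Gamma_0(s-nT)$. This again follows from Lemma~\ref{lem:feedback}; for $4\le s\le5$ note that the update equals the initial function, which lies between $B_i$ and $U_i$. Thus $|\Gamma|\le20$ everywhere, $\Gamma=20$ within distance $3$ of the centre of a window, and $\Gamma=-20$ outside the interiors of the windows. Since $\Gamma$ and $-\Gamma$ are variables, the terms below do not depend on $T$.

\subsection{Addition module}

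Suppose $f$ and $g$ carry $h$ and $h'$ with slope $1$ in some window. Then $\min(f,g)$ and $\max(f,g)$ carry $\min(h,h')$ and $\max(h,h')$ there. To add the two numbers, we cross two lines of different slopes and let a player wait for the crossing point.

Let $a>\rho>b$ be integers with $\rho\in\{-2,-1,1\}$, and put $\alpha=a-\rho$ and $\beta=\rho-b$. For arguments $f$ and $g$ of slopes $a$ and $b$, define
\[
\Mix_\rho(f,g)(s)=\begin{cases}
\Env_\rho\bigl(\min(f,g,\Gamma)\bigr)(s+5)-5\rho&\text{if }\rho<0,\\
\Con_1\bigl(\max(f,g-2\beta,-\Gamma)\bigr)(s+5)-5&\text{if }\rho=1.
\end{cases}
\]
The term $-2\beta$ compensates for the perturbation.

\begin{lemma}\label{lem:mix}
If $f,g\in\F$ carry $h,h'$ with slopes $a,b$ in window $n$, then $\Mix_\rho(f,g)$ carries $\gamma=(\beta h+\alpha h')/(\alpha+\beta)$ with slope $\rho$ in window $n$.
\end{lemma}

\begin{proof}
Translate so that the window is $[-4,4]$. The lines $\alpha y+h$ and $-\beta y+h'$ meet at height $\gamma\in[-1,1]$, at the point $y^*=(h'-h)/(\alpha+\beta)\in[-1,1]$. Let $G$ be the argument of $\Env_\rho$ or $\Con_1$, and let $H(y)=G(y)-\rho y$. It suffices to show that the supremum or infimum in the definition of the operator equals $\gamma$ for all $s\in[1,9]$.

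Let $\rho<0$. For $|y|\le4$ we have $H(y)\le\min(\alpha y+h,-\beta y+h')\le\gamma$. Equality holds at $y^*$, because $\Gamma(y^*)=20$. For $y\in[4-T,-4]\cup[4,9]$ we have $H(y)\le-20+18<\gamma$. For $y\le4-T$ we have $H(y)\le20+4-T\le\gamma$. Hence $\sup_{y\le s}H(y)=\gamma$.

Let $\rho=1$. For $|y|\le4$,
\[
H(y)=\max\bigl(\alpha y+h,\ -\beta(y+2)+h',\ -\Gamma(y)-y\bigr).
\]
If $[z-2,z]\subseteq[-4,4]$, the two endpoints show that the maximum of $H$ on $[z-2,z]$ is at least $\max(\alpha z+h,-\beta z+h')\ge\gamma$. For $z=y^*$ this maximum equals $\gamma$, because $\Gamma=20$ on $[-3,1]$. Any other interval $[z-2,z]$ with $z\le9$ contains a point $y$ with $|y|>4$. There $H(y)\ge20-9$ if $y\ge4-T$, and $H(y)\ge-20+T-4\ge1$ otherwise. Hence the infimum over $z\le s$ is $\gamma$.
\end{proof}

Now let $f$ and $g$ carry $h$ and $h'$ with slope $1$, and put
\[
\Sum(f,g)=\Mix_1\Bigl(z_5,\ \Mix_{-1}\bigl(f,\ \Mix_{-2}(g,z_{-5})\bigr)\Bigr).
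\]
From the inside out, the pairs $(\alpha,\beta)$ are $(3,3)$, $(2,1)$ and $(4,2)$. The three stages carry $h'/2$, then $(h+h')/3$, then $2(h+h')/9$. So $\Sum(f,g)$ carries $\lambda(h+h')$ with slope $1$, where $\lambda=2/9$.

\subsection{Complete Reduction}

Encode a configuration of the machine by $w=(q_1,\dots,q_m,c_1,c_2)$, where $q_j$ is $1$ for the current instruction and $0$ for the others. For $j<m$, let $p_j=q_j$ if instruction $j$ is an increment, and $p_j=\min(q_j,c_b)$ if it tests $c_b$. The next configuration $w'$ is given by
\[
c_b'=c_b+\sum_{j\text{ increments }c_b}p_j-\sum_{j\text{ tests }c_b}p_j,\qquad
q_i'=\sum_{j\to i}p_j+\sum_{j\to_0 i}(q_j-p_j).
\]
Here $j\to i$ is a jump after an increment or decrement, and $j\to_0i$ is a jump on zero. Let $w(1),w(2),\dots$ be the iterates of the initial configuration. If the machine halts, then $q_m(n)=1$ for exactly one $n$. All other values $q_m(n)$ are $0$.

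By pushing signs to the leaves, write each coordinate of $(w',-w')$ as an expression in $\min$, $\max$, $+$, $0$ and the coordinates of $(w,-w)$. Add zeros so that every leaf of every expression lies below exactly $d$ additions, for one $d\ge1$. Introduce a variable for each coordinate of $(w,-w)$, which starts by carrying its initial value with slope $1$. Its update is its expression, with $\Sum$ in place of $+$ and $z_1$ in place of $0$.

The expressions are positively homogeneous, and the operations $\min$, $\max$ and $\Sum$ keep carried numbers in $[-1,1]$. So Lemmas~\ref{lem:feedback} and~\ref{lem:mix} give, by induction on $n$, that
\begin{equation}\label{eq:sim}
\text{in window $n$ these variables carry }\lambda^{d(n-1)}\bigl(w(n),-w(n)\bigr)\text{ with slope }1 .
\end{equation}
Let $r^+$ and $r^-$ be the variables for $q_m$ and $-q_m$. We read off the result with
\[
\Out^+=\Env_0\bigl(\min(r^+,z_{-5},\Gamma)\bigr),\qquad
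\Out^-=\Con_0\bigl(\max(r^-,z_{-5}-10,-\Gamma)\bigr).
\]
Put $\kappa_n=\frac56\lambda^{d(n-1)}q_m(n)$ and $\kappa=\max_n\kappa_n$. Then $\kappa>0$ if the machine halts, and $\kappa=0$ otherwise.

\begin{lemma}\label{lem:out}
For all large $s$ we have $\Out^\pm(s)=\pm\kappa$. Moreover $\Out^-(s)\ge-\kappa$ for all $s$.
\end{lemma}

\begin{proof}
Use~\eqref{eq:sim} and the computation inside a window from Lemma~\ref{lem:mix}, with $\rho=0$, $\alpha=1$ and $\beta=5$. The argument of $\Env_0$ has maximum $\kappa_n$ on window $n$, and is at most $-20$ outside the windows. For the argument of $\Con_0$, the least maximum over an interval of length $2$ inside window $n$ is $-\kappa_n$. An interval of length $2$ that lies in no window contains a point outside all windows, where this argument is at least $20$.
\end{proof}

Attach a module for $\Out^\pm$, of some lag $D$, to the feedback game, and make its entry the initial location. The resulting game has optimal cost $\delta\,\Out^\pm(1/\delta-D)$. It remains to bound the clock.

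\begin{lemma}\label{lem:bound}
For each sign one can construct an integer $C$ and a bounded one-clock RPTG $\mathcal A^\pm$ without resets, with prices in $[-81,40]$ and zero cost function, such that the following holds for $\delta\le\frac12$. Every play reaches the target with $x=C$, and $\Opt^\delta=\delta\,\Out^\pm(1/\delta-D)$.
\end{lemma}

The proof is in Appendix~\ref{app:bound}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Replace the target of $\mathcal A^-$ by a controller location of price $0$ with two transitions, both guarded by $x=C+1$. One leads to a new target of cost $0$. The other resets $x$ and returns to the initial location. The controller thus plays as many rounds of $\mathcal A^-$ as it likes, and at least one. For small $\delta$, a round has optimal cost $-\kappa\delta$ by Lemmas~\ref{lem:out} and~\ref{lem:bound}.

If $\kappa>0$, the controller can secure at most $-\kappa\delta/2$ in each round, so $\Opt^\delta=-\infty$. If $\kappa=0$, stopping after one round gives $\Opt^\delta\le0$. Against any strategy and for any $\varepsilon>0$, the environment can obtain at least $-\varepsilon2^{-j}$ in round $j$. Hence $\Opt^\delta=0$. The limit-strategy problem with $K=-1$ separates the two cases.
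\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noreset}]
Add $81$ to every price of $\mathcal A^\pm$ and let $K=81C$. For $\delta\le\frac12$ every play lasts exactly $C$ time units, so the optimal cost becomes $K+\delta\,\Out^\pm(1/\delta-D)$. By Lemma~\ref{lem:out}, the first question has answer yes for $\mathcal A^+$ exactly when $\kappa=0$. The second has answer yes for $\mathcal A^-$ exactly when $\kappa>0$.
\end{proof}

\section{Decidability of One-clock RPTG without Negative Cycles}\label{sec:dec}

The limit cost can differ from the cost under the exact semantics. Consider a controller location $A$ of price $1$ and an environment location $B$ of price $0$. There is a transition $A\to B$ with guard $x<1$, a transition $B\to A$ with guard $x\le2$, and a transition from $A$ to a target of cost $0$ with guard $1\le x\le3$. With exact delays the environment leaves $B$ at once, and the optimal cost from $(A,0)$ is $1$. In the robust game it can hold the token in $A$ for $2\delta$ per cycle, but must then keep it in $B$ for $\delta$. The limit cost is $2/3$. Our algorithm has to find such averaged prices.

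We first remove resets. We then solve a reset-free game from right to left, alternating between a thin layer before each integer and the rest of the unit interval.

\subsection{Transformation 1: RPTG to reset-free RPTG}

For $z\in(\R\cup\{+\infty\})^L$, redirect each resetting transition into $\ell\in L$ to a new target of constant cost $z_\ell$. Redirect each resetting transition into a target with cost function $f$ to a new target of constant cost $f(0)$. Let $F_\delta(z)_\ell$ be the optimal cost from $(\ell,0)$ in this reset-free game. Write $\infty$ for the vector whose entries are all $+\infty$.

\begin{lemma}\label{lem:reset}
If there are no negative cycles, then $\Opt^\delta=F_\delta^{|L|+1}(\infty)_{\ell_0}$.
\end{lemma}

\begin{proof}
The right-hand side is the optimal cost when at most $|L|$ resets into $L$ are allowed. So it suffices to turn a strategy $\sigma$ of finite cost into one that resets at most once into each location and costs no more.

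The new strategy follows $\sigma$ on a virtual history. After a reset into $\ell$, it replaces this history by a $\sigma$-compatible extension that ends with a reset into $\ell$ and has no proper compatible extension of that kind. Such an extension exists, because $\sigma$ has no infinite play. The real play never resets into $\ell$ again. The virtual play is compatible with $\sigma$, and is obtained from the real one by inserting cycles of non-negative cost.
\end{proof}

\subsection{Transformation 2: cutting a reset-free RPTG}

Until Section~\ref{sec:alg} we fix a reset-free game with bound $M$, and write $V(\ell,x)=\Opt^\delta(\ell,x)$. At a target, $V$ is the cost function. After scaling time, cost and $\delta$ by a common integer, we may assume that all cost functions have integer breakpoints. Vectors are indexed by locations and targets, with entries in $\Q\cup\{+\infty\}$.

A move from $(\ell,x)$ with proposed delay $t$ has \emph{proposed time} $x+t$. For $x<b$, the moves with proposed time at least $b+\delta$ are exactly the moves from $(\ell,b)$, with the extra cost $\eta_\ell(b-x)$. So $V(\ell,x)$ is also the optimal cost in the following \emph{game cut at $b$}.
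\begin{itemize}
\item Ordinary moves must have proposed time less than $b+\delta$.
\item If $(\ell,b)$ is not deadlocked, the owner of $\ell$ may instead \emph{wait} until $b$, without perturbation.
\item The play stops at a target or as soon as $x\ge b$, with terminal cost $V$.
\end{itemize}
The clock never exceeds $b+2\delta$ in this game.

For a unit interval $(i,i+1)$, write $\ell\to k$, and speak of an \emph{edge}, if some transition from $\ell$ to $k$ is enabled on this interval. A vector $u$ is \emph{consistent} on the interval if for every edge $\ell\to k$
\[
u_\ell\le u_k\ \text{ when }\ell\in L_1,\qquad\qquad u_\ell\ge u_k\ \text{ when }\ell\in L_2 .
\]

\subsection{Solving the game just before an integer}

\begin{lemma}\label{lem:layer}
Let $j\in\{1,\dots,M\}$ and suppose that $V(\cdot,x)=w+O(\delta)$ on $[j,j+2\delta]$. From $w$ one can compute an integer $c\le-3$ and a vector $u$, consistent on $(j-1,j)$, such that $V(\cdot,x)=u+O(\delta)$ on $[j+c\delta,\,j+(c+2)\delta]$.
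\end{lemma}

\begin{proof}
Cut the game at $j$ and use the coordinate $\xi=(x-j)/\delta$. Erase all prices and use $w$ as the terminal cost. Extend the game to all $\xi<0$, by treating every negative proposed position as a point of $(j-1,j)$. This \emph{layer game} does not depend on $\delta$. Let $Y(\ell,\xi)$ be its optimal cost. For fixed $N$ and $\xi\ge-N$, the erased costs are $O(\delta)$, so
\[
V(\ell,j+\xi\delta)=Y(\ell,\xi)+O(\delta).
\]

In the layer game, guards depend only on the sign of the proposed position, the minimal delay is $1$, and perturbations range over $[-1,1]$. Hence the partition of $\R$ into integers and open unit intervals is a bisimulation. On $[-N,0)$ we obtain a finite game with finitely many terminal costs. We compute $Y$ there by solving one reachability game for each threshold.

Consider $\xi<-1$. The set of moves from $(\ell,\xi)$ shrinks as $\xi$ increases. The outcome of a move depends only on its proposed position and its transition, and the existence of a move does not depend on $\xi$. So $Y(\ell,\cdot)$ is monotone on $(-\infty,-1)$. It takes values only among the entries of $w$ and $+\infty$, and is therefore eventually constant to the left. By increasing $N$ we find an integer $c\le-3$ such that $Y$ equals a constant vector $u$ on $[c-1,c+2]$.

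The layer games cut at $c$ and at $c-1$ are then translates of each other. Thus $Y(\cdot,\xi-1)=Y(\cdot,\xi)$ for $\xi\le c$, and $Y=u$ on $(-\infty,c+2]$. From $(\ell,c)$, the owner can take any edge $\ell\to k$ with delay $1$, and all outcomes have cost $u_k$. So $u$ is consistent.
\end{proof}

\subsection{Solving the game between two integers}

Fix an interval $(i,i+1)$ with $0\le i<M$. We treat a target of finite cost as an environment location without edges that can only wait. Its price is minus the slope of its cost function on the interval.

Let $u$ be consistent. An edge $\ell\to k$ is \emph{tight} if $u_\ell=u_k<\infty$. For $u_\ell<\infty$, let $N(\ell)$ consist of $\ell$ itself and its tight successors. Put $d_\ell=2$ and $\opt=\min$ at controller locations, and $d_\ell=1$ and $\opt=\max$ at environment locations.

\medskip\noindent\textbf{Computing the slopes.}
We use a theorem of Kohlberg~\cite{Koh80}: if $P:\R^n\to\R^n$ is piecewise affine and nonexpansive in some norm, then there are $h,\mu\in\R^n$ with $P(h+t\mu)=h+(t+1)\mu$ for all $t\ge0$. Take one coordinate for each $\ell$ with $u_\ell<\infty$, and an extra coordinate $\bar\ell$ for each controller location among them. Define
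\begin{align*}
P(y)_\ell&=\eta_\ell+\max_{k\in N(\ell)}y_k&&\text{at environment locations,}\\
P(y)_\ell&=\eta_\ell+y_{\bar\ell},\qquad P(y)_{\bar\ell}=\eta_\ell+\min_{k\in N(\ell)}y_k&&\text{at controller locations.}
\end{align*}
This map is nonexpansive in the supremum norm. Eliminating the extra coordinates gives
\begin{equation}\label{eq:gain}
h_\ell+(t+d_\ell)\mu_\ell=d_\ell\eta_\ell+\opt_{k\in N(\ell)}(h_k+t\mu_k)\qquad\text{for all }t\ge0 .
\end{equation}
The vector $\mu=\lim P^n(0)/n$ is the vector of values of a finite mean-payoff game, so it is rational and computable~\cite{ZP96}. We call it the \emph{slope vector} of $u$, and set $\mu_\ell=0$ where $u_\ell=\infty$. Only finitely many slope vectors occur. Equation~\eqref{eq:gain} has three consequences.
\begin{enumerate}
\item[(a)] Letting $t\to\infty$ gives $\mu_\ell=\opt_{k\in N(\ell)}\mu_k$. Hence $u+\theta\mu$ is consistent for small $\theta>0$.
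\item[(b)] Taking $k=\ell$ gives $\mu_\ell\le\eta_\ell$ at controller locations and $\mu_\ell\ge\eta_\ell$ at environment locations.
\item[(c)] One of the finitely many affine functions on the right attains the optimum for all $t$. So there is a \emph{selected successor} $k\in N(\ell)$ with $\mu_k=\mu_\ell$ and $h_\ell=d_\ell(\eta_\ell-\mu_\ell)+h_k$. If $\eta_\ell\ne\mu_\ell$, then $k\ne\ell$.
\end{enumerate}

\begin{lemma}\label{lem:phase}
Let $u$ be consistent with slope vector $\mu$, and let $\theta>0$ be such that $u+\theta\mu$ is consistent. There is a constant $C$ with the following property. If $b=b(\delta)\in[i,i+1-2\delta]$ and $V(\cdot,x)=u+O(\delta)$ on $[b,b+2\delta]$, then
\[
V(\cdot,x)=u+(b-x)\mu+O(\delta)\qquad\text{for }\ \max(i,\,b-\theta+C\delta)\le x\le b+2\delta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:phase}.

\medskip\noindent\textbf{The sweep.}
Start from a consistent vector $u(0)$ and $\tau_0=0$. Given $u(\tau_j)$ with slope vector $\mu^j$, let $\tau_{j+1}$ be the largest $\tau\le2$ for which
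\[
u(\tau)=u(\tau_j)+(\tau-\tau_j)\mu^j
\]
is consistent. Stop when $\tau_{j+1}=2$. We sweep past $\tau=1$ to leave room for errors of order $\delta$. All the data are rational, and $\tau_{j+1}>\tau_j$ by~(a). If $\tau_{j+1}<2$, then some edge that is not tight at $\tau_j$ is tight at $\tau_{j+1}$. We call this a \emph{collision}.

\medskip\noindent\textbf{Termination.}
We must exclude infinitely many collisions. In the next two lemmas we ignore the infinite coordinates, which never change.

\begin{lemma}\label{lem:max}
Let $j\ge1$, and let $X$ be a non-empty set of locations such that no edge between $X$ and its complement is tight at $\tau_j$. Then $\max_X\mu^j\le\max_X\mu^{j-1}$.
\end{lemma}

\begin{proof}
Let $m=\max_X\mu^j$, and start a path at a location of $X$ that attains $m$. From a controller location, go to the successor selected at $\tau_{j-1}$. From an environment location, go to the successor selected at $\tau_j$. A step of the first kind joins locations with equal slopes in $\mu^{j-1}$, so it is still in $N(\ell)$ at $\tau_j$. By~(a) and~(c), the path stays among the locations of $X$ with $\mu^j_\ell=m$. It eventually closes a cycle.

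The vector $u(\tau_{j-1})$ is constant along the controller steps, and by consistency it does not increase along the environment steps. So it is constant on the cycle, and every step of the cycle is in $N(\ell)$ at both times.

Now sum~\eqref{eq:gain} with $t=0$ around the cycle. At $\tau_{j-1}$ the controller steps are optimal, which gives $\sum d_\ell\eta_\ell\le\sum d_\ell\mu_\ell^{j-1}$. At $\tau_j$ the environment steps are optimal, which gives $m\sum d_\ell\le\sum d_\ell\eta_\ell$. Hence $m\le\max_X\mu^{j-1}$.
\end{proof}

\begin{lemma}\label{lem:term}
The sweep stops after finitely many steps.
\end{lemma}

\begin{proof}
Otherwise $\tau_j$ increases to some $\tau^*\le2$. The slopes are bounded, so $u(\tau)$ tends to a vector $u^*$. Call a set of locations \emph{isolated} if, for all large $j$, no edge between it and its complement is tight at $\tau_j$. The level sets of $u^*$ are isolated, and one of them contains infinitely many collisions. Choose a minimal isolated set $S$ on which $u^*$ is constant and which contains infinitely many collisions.

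By Lemma~\ref{lem:max}, $\max_S\mu^j$ is eventually equal to a constant $m$. We consider only such large $j$. For $\ell\in S$, the function
\[
g_\ell(\tau)=u_\ell(\tau)+m(\tau^*-\tau)-u^*_\ell
\]
is non-increasing and tends to $0$. So it is non-negative, and stays $0$ once it vanishes. Let
\[
H_j=\{g_\ell(\tau_j):\ \ell\in S,\ \mu^j_\ell=m\}.
\]
Suppose $\mu_\ell^j=m$, and apply Lemma~\ref{lem:max} to $X=\{k\in S:u_k(\tau_j)=u_\ell(\tau_j)\}$. We obtain $k\in X$ with $\mu_k^{j-1}=m$, and then $g_k(\tau_{j-1})=g_k(\tau_j)=g_\ell(\tau_j)$. Thus $H_j\subseteq H_{j-1}$. These finite non-empty sets have a common element, which is $0$ because every $g_\ell$ tends to $0$.

It follows that the set $S_0$ of those $\ell\in S$ for which $g_\ell$ eventually vanishes is non-empty. On $S\setminus S_0$ the functions $g_\ell$ stay positive. So eventually all edges inside $S_0$ are always tight, and edges between $S_0$ and $S\setminus S_0$ are never tight. Then $S\setminus S_0$ is isolated and contains infinitely many collisions, which contradicts minimality.
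\end{proof}

\subsection{Complete Algorithm}\label{sec:alg}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Consider first a reset-free game. For $j=M,M-1,\dots,0$ we compute a vector $w^j$ with $V(\cdot,x)=w^j+O(\delta)$ on $[j,j+2\delta]$. For $x\ge M$ every location in $L$ is deadlocked. So $w^M$ is $+\infty$ on $L$, and is given by the cost functions on the targets.

Given $w^{i+1}$, apply Lemma~\ref{lem:layer} to obtain $c$ and $u(0)$, and run the sweep on $(i,i+1)$. Put $b_0=i+1+c\delta$. Apply Lemma~\ref{lem:phase} to the successive pieces of the sweep, with $\theta=\tau_{j+1}-\tau_j$ and $b_{j+1}=b_j-\theta+C_j\delta$, where $C_j$ is the constant of the lemma. As long as $b_{j+1}\ge i$, each application supplies the hypothesis of the next. There are finitely many pieces and $b_j=i+1-\tau_j+O(\delta)$, so we eventually pass $i$. This gives
\[
V(\cdot,x)=u(i+1-x)+O(\delta)\qquad\text{on }[i,b_0],
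\]
and we set $w^i=u(1)$.

Now allow resets. We have shown that for every rational vector $z$, possibly with entries $+\infty$, one can compute a vector $F(z)$ of the same kind with $F_\delta(z)=F(z)+O(\delta)$. Changing the finite entries of $z$ by at most $\varepsilon$ changes the cost of any play by at most $\varepsilon$. So by induction $F_\delta^n(\infty)=F^n(\infty)+O(\delta)$ for every fixed $n$. By Lemma~\ref{lem:reset}, the required value is $F^{|L|+1}(\infty)_{\ell_0}$.
\end{proof}

\section{Undecidability with 2 clocks}\label{sec:two}

We use the counter encoding and the multiplicative zero checks of~\cite{GOVW}, arranged so that perturbations and minimal delays do no harm.

\subsection{Register game}

We first describe an untimed game with a register $\xi$, initially $0$. In each round the controller chooses an action $a$ available in the current control state, and $\xi$ is replaced by $\varphi_a(\xi)$. The environment then either stops, with payoff $\pi_a(\xi)$, or chooses one of the successor states of $a$. Unless specified, $\varphi_a$ is the identity, $\pi_a=0$, and $a$ has no successors.

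After $n$ steps of the machine the register should hold $1-2^{-c_1}3^{-c_2}5^{-n}$. Let $p$ be $2$ for $c_1$ and $3$ for $c_2$. The control states are the instructions, and states $\mathit{Check}_S$ and $\mathit{Mult}_S$ for $S\subseteq\{2,3,5\}$. The game starts at instruction $1$.
\begin{itemize}
\item Each branch of a non-halting instruction is an action with $\varphi_a(\xi)=1-\gamma(1-\xi)$. Here $\gamma=1/(5p)$ for an increment, $\gamma=p/5$ for a decrement, and $\gamma=1/5$ for a zero branch. The next instruction is a successor. A decrement also has the successor $\mathit{Check}_{\{2,3,5\}}$, and a zero branch has $\mathit{Check}_{\{2,3,5\}\setminus\{p\}}$.
\item Every instruction has a \emph{quit} action with payoff $|1-\xi|$.
\item $\mathit{Check}_S$ has one action, with $\varphi_a(\xi)=2-\xi$ and successor $\mathit{Mult}_S$.
\item $\mathit{Mult}_S$ has a quit action with payoff $|2-\xi|$. For each $k\in S$ it also has an action with $\varphi_a(\xi)=1+k(\xi-1)$, payoff $(\xi-2)^+$ and successor $\mathit{Mult}_S$.
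\end{itemize}
Each $\varphi_a$ is $5$-Lipschitz and each $\pi_a$ is $1$-Lipschitz.

\subsection{Complete Reduction}

The RPTG has clocks $x$ and $y$. Each control state is a controller location of price $1$, and each action is an environment location of price $0$. A control state leads to its actions under the guard $x,y\le4$. An action leads to its successors under the guard $x,y\le3$, resetting $y$. An action $a$ also leads, under the guard $x,y\le5$, to a target with cost function
\[
(5-x)^++\tfrac17\bigl(|x-\varphi_a(x-y)|+\pi_a(x)\bigr).
\]

\begin{lemma}\label{lem:two}
If the machine does not halt, then $\lim_{\delta\to0}\Opt^\delta=5$. If it halts, then $\liminf_{\delta\to0}\Opt^\delta>5$.
\end{lemma}

The proof is in Appendix~\ref{app:two}. Theorem~\ref{thm:two} follows by taking $K=5$.

\section{Conclusion and Future Work}

For bounded turn-based games under the excess semantics with minimal delays for both players, the limit-strategy problem is decidable with one clock and no negative cycles. It becomes undecidable if we allow either negative cycles or a second clock. Theorems~\ref{thm:noreset} and~\ref{thm:dec} also separate two questions about the same games: the limit cost can be computed, but one cannot decide whether that cost is met for all small positive $\delta$.

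Several questions remain. We have given no complexity bound for the sweep. Our reductions use environment locations, so they do not lower the number of clocks needed for robust priced timed automata. The one-clock reduction also uses the minimal delay of the environment, and we make no claim about the semantics without it. Finally, it would be interesting to know whether Theorem~\ref{thm:noreset} holds for prices in $\{0,1\}$.

\appendix

\section{Proof of Lemma~\ref{lem:bound}}\label{app:bound}

In the module for $\Psi_i=\min(U_i,\max(B_i,\Phi_i))$, one controller location implements the outer minimum. Call its transition towards the second argument a \emph{loop transition}. Since $U_i$ has no variables, every cycle of the game uses a loop transition. Every cycle also contains an entry, which is an environment location.

Choose integers $k(\ell)\ge3$, for all locations and the target, with $k(\ell')\ge k(\ell)+1$ along every non-loop transition from $\ell$ to $\ell'$. Add the guard $x\le k(\ell)$ to each such transition, and the guard $x\le2$ to each loop transition. For $\delta\le\frac12$, every $\ell$ is now entered with $x\le k(\ell)-\delta$. Every location has a non-loop transition, so no such state is deadlocked. The clock is bounded and each cycle takes at least $\delta$ time units, so plays have bounded length. The Bellman equations on these states therefore have a unique solution.

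We check that the old optimal costs are a solution. In the old game all guards hold forever once $x\ge1$, so the optimal cost of each location is constant for $x\ge1$. On this range a loop transition is no better for the controller than the transition towards $U_i$. Indeed, both arguments have the same lag, and $U_i=B_i\le\max(B_i,\Phi_i)$ on a left half-line in $s$.

A move forbidden by the new guards has proposed time greater than $2$. Replace that time by $\max(x+\delta,2)$, and replace a loop transition by the transition towards $U_i$. The new move is legal, and all outcomes of both moves have $x\ge1$. Controller prices are non-negative and environment prices are non-positive, so the new move is at least as good for its owner. Hence the optimal costs are unchanged.

Finally, let $C$ be the integer assigned to the target. Turn the target into an environment location of price $0$, with a single transition, guarded by $x=C$, to a new target of cost $0$. \qed

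\section{Proof of Lemma~\ref{lem:phase}}\label{app:phase}

Take $h$ from~\eqref{eq:gain} and define
\[
Z_\ell(x)=u_\ell+(b+2\delta-x)\mu_\ell+\delta h_\ell ,
\]
with $Z_\ell=\infty$ where $u_\ell=\infty$. Put $a=\max(i,b-\theta+C\delta)$. By hypothesis $V=Z+O(\delta)$ on $[b,b+2\delta]$, and we must extend this estimate to $[a,b)$.

Let $\ell\to k$ be a non-tight controller edge with $u_k<\infty$. Let $y\in[a,b+2\delta]$ and $\tau=b+2\delta-y$. Since $u+\theta\mu$ is consistent,
\[
(u_k-u_\ell)+\tau(\mu_k-\mu_\ell)\ \ge\ (1-\tau/\theta)(u_k-u_\ell)\ \ge\ (C-2)\,\delta\,(u_k-u_\ell)/\theta .
\]
For large enough $C$ this is at least $\delta|h_k-h_\ell|$, so $Z_k(y)\ge Z_\ell(y)$. Symmetrically, $Z_k(y)\le Z_\ell(y)$ along non-tight environment edges. Non-tight edges can therefore be added to~\eqref{eq:gain} without changing the optimum. Taking $t=(b+2\delta-x)/\delta-d_\ell$, we get
\begin{equation}\label{eq:Z}
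Z_\ell(x)=d_\ell\eta_\ell\delta+\opt\{Z_k(x+d_\ell\delta):\ k=\ell\text{ or }\ell\to k\}\qquad(a\le x\le b,\ u_\ell<\infty).
\end{equation}

Play the game cut at $b$, from a clock value in $[a,b)$. All proposed times lie in $(i,i+1)$, so the enabled transitions are the edges. Guards have integer endpoints, so $(\ell,x)$ is deadlocked exactly when $(\ell,b)$ is. In particular, waiting is available whenever $u_\ell<\infty$.

Both players use the same rule. If $u_\ell=\infty$ or $\eta_\ell=\mu_\ell$, wait until $b$. Otherwise, propose the delay $\delta$ and the selected successor. The environment always perturbs by $+\delta$. Call the accumulated cost plus the current value of $Z$ the \emph{potential}.

\medskip\noindent\textbf{Upper bound.}
Suppose $u_\ell<\infty$ at the start and the controller follows the rule. By consistency the play stays among locations with finite $u$. We show that the potential never increases.

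Waiting by the controller preserves the potential. If it moves to the selected successor $k$, then $\eta_\ell>\mu_\ell=\mu_k$. So $\eta_\ell t'+Z_k(x+t')$ increases with the actual delay $t'\in[0,2\delta]$. By~(c) it equals $Z_\ell(x)$ at $t'=2\delta$.

Waiting by the environment does not increase the potential, by~(b). If it moves to $k$ at time $y\in[x+\delta,b+\delta)$, then~\eqref{eq:Z} at $y-\delta$ and~(b) give
\[
\eta_\ell(y-x)+Z_k(y)\le\eta_\ell(y-\delta-x)+Z_\ell(y-\delta)\le Z_\ell(x).
\]

The play is finite, because each ordinary move of the environment takes at least $\delta$ time units, and each ordinary move of the controller strictly decreases $h$. It ends with the clock in $[b,b+2\delta]$. Hence $V\le Z+O(\delta)$.

\medskip\noindent\textbf{Lower bound.}
Suppose the environment follows the rule. Infinite and deadlocked plays cost $+\infty$, so we need only consider the others. Once $u_\ell=\infty$, this remains true: the environment waits, and by consistency all successors of such a controller location have infinite $u$.

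At locations with finite $u$, the moves of the environment preserve the potential by~(c). Waiting by the controller does not decrease it, by~(b). If the controller proposes time $y$ and successor $k$, the actual time is $y+\delta$. Then~\eqref{eq:Z} at $y-\delta$ and~(b) give
\[
\eta_\ell(y+\delta-x)+Z_k(y+\delta)\ge\eta_\ell(y-\delta-x)+Z_\ell(y-\delta)\ge Z_\ell(x).
\]
Hence $V\ge Z-O(\delta)$, and $V=\infty$ wherever $Z=\infty$. \qed

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

Let $\delta\le\frac12$, so that no play is deadlocked. The clock $y$ is reset exactly at the start of each round, so $x-y$ is the value that $x$ had at that moment. Let $W$ be the total time spent in environment locations. A play that stops at action $a$ costs
\begin{equation}\label{eq:cost}
5-W+\tfrac17\bigl(|x-\varphi_a(x-y)|+\pi_a(x)\bigr).
\end{equation}
The environment can stop in the first round with $W=\delta$, so $\Opt^\delta\ge5-\delta$.

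\medskip\noindent\textbf{The machine does not halt.}
Fix $\varepsilon>0$. In the register game, let the controller simulate the machine for $n$ steps, where $(3/5)^n\le\varepsilon$, and then quit. If the environment enters $\mathit{Check}_S$, then $1/(1-\xi)$ is a product of elements of $S$. So the controller can multiply until $\xi=2$ and quit. Under this strategy there are at most $N$ rounds, for some $N$ depending on $\varepsilon$. The register never decreases and stays in $[0,2]$, and the payoff is at most $\varepsilon$.

In the RPTG the controller keeps the register $\xi$ in memory and chooses the same actions. When the register changes to $\xi'$, it proposes the time $\max(x+\delta,\xi')$. The perturbation is at most $\delta$ and the environment then waits at least $\delta$. So by induction, at the end of round $r$,
\[
0\le x-\xi\le W+2r\delta .
\]
Put $e=W+2N\delta$ at the end of the play. The Lipschitz bounds give $|x-\varphi_a(x-y)|\le6e$ and $\pi_a(x)\le\varepsilon+e$. By~\eqref{eq:cost} the cost is at most $5+2N\delta+\varepsilon$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives $\lim\Opt^\delta=5$.

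\medskip\noindent\textbf{The machine halts.}
In the register game, let the environment follow the simulation until the controller first takes a wrong branch, and then enter the corresponding state $\mathit{Check}_S$. From there it continues while $\xi\le5/2$, and stops as soon as $\xi>5/2$ or the controller quits.

If no wrong branch is taken, the controller must quit no later than at the halting instruction, and then $\xi<1$. After a wrong decrement, the exponent of $p$ in $1/(1-\xi)$ is negative. After a wrong zero branch it is positive, and $p\notin S$. In both cases $1/(1-\xi)$ is not a product of elements of $S$, so the register never equals $2$ in $\mathit{Mult}_S$. Each multiplication at least doubles the positive number $\xi-1$. Thus every play ends with a positive payoff. The game is finitely branching, so this strategy has finitely many plays. They have at most $N$ rounds and payoff at least $\pi_0$, for some $N$ and some $\pi_0\in(0,1]$.

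Put $\zeta=5^{-N}\pi_0/2$. In the RPTG the environment never perturbs and always waits exactly $\delta$. It stops if $|x-\varphi_a(x-y)|\ge\zeta$ after its delay, and otherwise follows the strategy above, keeping $\xi$ in memory. As long as no such deviation occurs,
\[
|x-\xi|\le\zeta\,(1+5+\dots+5^{N-1})\le\pi_0/2 .
\]
So $x\le3$ whenever the strategy wishes to continue. When the play stops, the expression in parentheses in~\eqref{eq:cost} is at least $\min(\zeta,\pi_0/2)=\zeta$. Hence $\Opt^\delta\ge5-N\delta+\zeta/7$, and $\liminf\Opt^\delta>5$. \qed

\end{document}
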